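# The limits of orientation rules with a partial order as background knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Meek's four orientation rules find every arrow common to the directed acyclic graphs which have a given pattern and respect given required and forbidden edges. This paper answers two questions about background knowledge which also includes a partial order on the times of the variables. (i) How large must complete orientation rules be? Let $\mu$ be the largest number of mutually unrelated precedences in the order. Rules on $\mu+4$ vertices, with auxiliary marks, suffice. Conversely, for *every* order with large $\mu$, a system of schematic rules which is sound on all inputs and complete for that order needs schematics of treewidth $\Omega(\mu)$. Thus no finite system of such rules handles all partial orders, although other methods solve the problem in polynomial time. (ii) Can backtracking make up for small rules? With rules of bounded treewidth, refuting one wrong orientation can take $2^{\Omega(\mu)}$ cases. The lower bounds use no complexity assumption and hold for patterns of maximum degree two.

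## 1 INTRODUCTION

Orientation rules are the usual means of combining independence facts with what is known in advance about a causal system. For directed acyclic graphs (DAGs) without latent variables, Meek (1995) proved that four rules, each on at most four vertices, extract every orientation implied by a set of required and forbidden edges. He deduced a conjecture of Verma and Pearl (1992), that an explanation can be built one edge at a time without backtracking.

Meek names temporal ordering as a source of background knowledge. He also remarks that the knowledge could be extended to include a partial order, but does not carry out the extension. Two forms of it are now understood. If the order is a sequence of tiers, the first rule suffices to propagate it through the essential graph (Bang and Didelez 2023). If $X\prec Y$ means only that $Y$ is not an ancestor of $X$, the knowledge can be translated into required edges (Fang and He 2020).

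Knowledge about time says more than this. Suppose one record shows that $A$ occurred before $B$, and another that $C$ occurred before $D$. The graph with arrows $B\to C$ and $D\to A$ violates neither ancestral restriction. Yet it is impossible, because causes precede their effects.

In this paper I take the temporal reading and determine, for every partial order and up to a constant factor, how large complete rules must be. The closest earlier lower bound I know is that of Bodirsky and Kára (2010) for temporal constraint problems. It is discussed in Section 4, together with the sources of the proof techniques.

### 1.1 DEFINITIONS

The *pattern* of a DAG keeps its adjacencies and orients only the edges in unshielded colliders. Two DAGs entail the same independence facts if and only if they have the same pattern (Verma and Pearl 1990). An unshielded triple which is not a collider is *open*. A walk is *open* if every three consecutive vertices on it form an open triple.

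An *input* $\langle\Pi,\mathbf R,\prec\rangle$ consists of the pattern $\Pi$ of some DAG on a finite set $\mathbf V$, a set $\mathbf R$ of required orientations of edges of $\Pi$, and a strict partial order $\prec$ on $\mathbf V$. Forbidding one orientation of an edge is the same as requiring the other.

A *schedule* is a total order of $\mathbf V$ which extends $\prec$, agrees with the arrows of $\Pi$ and $\mathbf R$, and puts the middle of each open triple before at least one of its ends. Directing all edges along a schedule gives an *explanation*. So the explanations are the DAGs which have pattern $\Pi$, contain $\mathbf R$, and form no cycle together with $\prec$. An input is *consistent* if it has an explanation, and an arrow is *common* if every explanation contains it.

Precedences $U_1\prec W_1,\dots,U_k\prec W_k$ are *unrelated* if $U_i\not\prec W_j$ whenever $i\ne j$. By transitivity the $2k$ variables are then distinct and no other pair of them is comparable. Let $\mu=\mu(\prec)$ be the largest number of unrelated precedences. The orders with $\mu\le1$ are those obtained by giving each variable a time interval on a single clock, the *interval orders* (Fishburn 1970). If $k$ unsynchronized records each list a separate sequence of at least two events, then $\mu=k$.

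A lower bound needs a definition of an orientation rule, and I use a generous one.

- The *initial facts* of an input are its adjacencies, its precedences, the facts "$\Pi$ directs $X$ to $Y$", and the arrows $X\to Y$ of $\Pi$.
- The facts which can be derived are arrows, FAIL, and *marks*. A mark is an auxiliary label on a tuple of variables of any length.
- A *rule* has finitely many schematic vertices, required facts and excluded facts about those vertices, and one conclusion. It applies under any one-to-one assignment of variables for which the required facts are present and the excluded facts absent.
- A *system* is a set of rules, possibly infinite. A *run* is a finite sequence of steps, each of which applies a rule or inserts an arrow of $\mathbf R$.

A system is *sound* if no run on a consistent input derives FAIL or an arrow which is not common. It is *complete for* $\prec$ if, on inputs with that order, it can derive FAIL when the input is inconsistent and every common arrow otherwise.

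The *size* of a rule is its number of vertices. Its *schematic* is the graph joining two vertices when they occur together in a required fact or in the conclusion. The *width* of a graph is its treewidth plus one, and the width of a rule is that of its schematic. Width is at most size and can be much smaller: paths and cycles of all lengths have width at most three. Excluded facts do not count toward width. A system has size or width $w$ if none of its rules exceeds $w$.

Meek's rules can be written as follows, with a test for conflicts added.

- R0 If $A\to B$ and $B\to A$ then FAIL.
- R1 If $\langle A,B,C\rangle$ is open and $A\to B$ then $B\to C$.
- R2 If $A\to B\to C$ and $A$ is adjacent to $C$ then $A\to C$.
- R3 If $\langle C,A,D\rangle$ is open, $C\to B\leftarrow D$, and $A$ is adjacent to $B$ then $A\to B$.
- R4 If $\langle B,A,D\rangle$ is open, $D\to C\to B$, and $A$ is adjacent to $C$ then $A\to B$.

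These are sound by the definition of a schedule, and they apply whenever the original rules do.

**Theorem 1 (Meek 1995)** *If $\langle\Pi,\mathbf R,\emptyset\rangle$ is consistent, then inserting $\mathbf R$ and closing under R1–R4 yields exactly the common arrows. For $\mathbf R=\emptyset$ the resulting graph $\Pi_0$ is a chain graph.*

If $\langle\Pi,\mathbf R,\emptyset\rangle$ is inconsistent then R0 eventually applies. Indeed, when $\mathbf R$ is inserted one arrow at a time, the first arrow to destroy consistency opposes an arrow which was common.

### 1.2 PROBLEMS

I consider three questions about an arbitrary partial order $\prec$.

(A) What size and width does a sound system need in order to be complete for $\prec$?

(B) If the rules are narrower than this, can a little backtracking replace the missing ones?

(C) When do the common arrows determine the set of explanations, as they do for knowledge about edges?

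### 1.3 OVERVIEW OF SOLUTIONS

The number $\mu$ governs all three. For problem (A), size $\mu+4$ is sufficient and width $\Omega(\mu)$ is necessary. For problem (B), a search which uses rules of width $w$ can need $2^{\Omega(\mu)-w}$ cases. For problem (C), arrows must be considered exactly $\mu$ at a time, so the common arrows suffice for all patterns just when $\prec$ is an interval order. The proofs are in the appendix.

## 2 RULES FOR THE ARROWS COMMON TO ALL EXPLANATIONS

### 2.1 Problem (A): a fifth rule

For a set $\mathbf T$ of variables, let $pre(\mathbf T)$ be the least set which contains

- (a) every $X$ such that $X\prec Y$ for some $Y\in\mathbf T$,
- (b) every $X$ such that an arrow $X\to Y$ is present for some $Y\in\mathbf T\cup pre(\mathbf T)$,
- (c) every interior vertex of an open walk with both ends in $\mathbf T\cup pre(\mathbf T)$.

Each member of $pre(\mathbf T)$ must occur before some member of $\mathbf T$. This suggests the following rule.

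- R5 If $\emptyset\ne\mathbf T\subseteq pre(\mathbf T)$ then FAIL. If $Y\in\mathbf T$ and $\mathbf T\setminus\{Y\}\subseteq pre(\mathbf T)$, then orient $X\to Y$ for every $X\in pre(\mathbf T)$ adjacent to $Y$.

### 2.2 Problem (A): a hard pattern for each order

The construction uses expanders. There is a constant $0<h\le4$ such that, for all large $m$, some simple 4-regular graph on $m$ nodes has at least $h|X|$ edges leaving every set $X$ of at most $m/2$ nodes (Bollobás 1988).

Direct such a graph along an Euler tour and call the result $H$. It is strongly connected, and each node has two arcs in and two arcs out. Every set of nodes has as many arcs in as out, so at least $h|X|/2$ arcs leave $X$ when $|X|\le m/2$. Write $f(x)$ and $g(x)$ for the two successors of $x$, and single out one node, called $0$.

Given $\prec$ with $\mu$ large, put $m=\lfloor(\mu-1)/3\rfloor$ and choose $3m+1$ unrelated precedences $U_i\prec W_i$. Lowering $W_i$ toward $U_i$ keeps them unrelated, so assume that no variable lies strictly between $U_i$ and $W_i$. Name the variables as follows.

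- Call $m-1$ of the precedences $Q_x\prec B_x$, for the nodes $x\ne0$.
- Call two more $Q_0\prec D$ and $E\prec B_0$.
- Call the lower members of the remaining $2m$ precedences $A_x$ and $C_x$, for all nodes $x$.

The only precedences among the named variables are the $m+1$ just displayed. All other variables are *spare*. The *unit* of $x$ is $\{Q_x,A_x,B_x,C_x\}$, together with $D$ and $E$ when $x=0$.

The pattern $\Pi^*$ has the edge $D-E$ and, for every node $x$, the edges
$$Q_{f(x)}\leftarrow A_x-B_x-C_x\to Q_{g(x)}.$$
Directing the edges at each $B_x$ away from $B_x$, and $D-E$ either way, gives a DAG with this pattern. No variable has more than two neighbors.

Informally, $B_x$ must precede $B_{f(x)}$ or $B_{g(x)}$, except that the link into $B_0$ passes through the edge $D-E$. Some $B_x$ has to come last, so that link must be broken by $E\to D$.

### 2.3 Correctness and optimality

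**Theorem 2 (Completeness)** *For every $k$, the rules R0–R4 and the rule R5 for $|\mathbf T|\le k+1$ can be written as a finite sound system of size $k+4$. This system is complete for every order with $\mu\le k$.*

**Theorem 3 (Lower bound)** *There are absolute constants $c>0$ and $\mu_0$ such that the following holds for every order with $\mu\ge\mu_0$. The input $\langle\Pi^*,\emptyset,\prec\rangle$ is consistent and $E\to D$ is common, but no sound system of width $w\le c\mu$ derives $E\to D$.*

**Corollary** *For any class of partial orders, a finite sound system complete for every order in the class exists if and only if $\mu$ is bounded on the class.*

For example, if all that is known about $n$ variables is the order within each of $n/2$ disjoint pairs, then some rule must involve a constant fraction of all the variables.

## 3 FINDING AND REPRESENTING EXPLANATIONS

### 3.1 Problem (B)

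Phase III of Meek's algorithm orients an unoriented edge arbitrarily, closes under the rules, and repeats. With the system of Theorem 2 it never backtracks, since new required arrows do not change $\mu$. With narrow rules it may choose $D\to E$ in $\Pi^*$, and must then discover the mistake by search.

A *refutation* of $\mathbf R$ is a binary tree labeled by sets of arrows, with $\mathbf R$ at the root. The two children of a node add to its label the two orientations of an edge which is unoriented in the pattern. At each leaf, some run with the label as its required set derives FAIL. The branching edges may be chosen in any way. Since a run may insert arrows at any time, this covers searches which apply rules between choices.

**Theorem 4 (Backtracking)** *Let $\mu\ge\mu_0$, and use a sound system of width $w$ with the pattern $\Pi^*$ and the order $\prec$. Every refutation of $\{D\to E\}$ has more than $2^{c\mu-w}$ leaves.*

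### 3.2 Problem (C)

**Theorem 5 (Representation)** *Let $\mu\ge1$. A DAG with pattern $\Pi$ is an explanation of $\langle\Pi,\mathbf R,\prec\rangle$ if and only if every set of at most $\mu$ of its arrows lies in some explanation. For every such order there is a pattern for which $\mu$ cannot be replaced by $\mu-1$.*

For an interval order and a consistent input, then, the explanations are exactly the DAGs with pattern $\Pi$ which contain the common arrows. Methods designed for required edges apply to them unchanged. For every other order there is a pattern for which the common arrows admit a graph that is not an explanation.

## 4 RELATED TOPICS

### 4.1 Elimination algorithms

Theorems 3 and 4 limit a method, and they do not say that the problem is computationally hard. Lemma 1 below decides consistency in polynomial time by repeatedly removing a variable which can come last. Testing each orientation in turn then finds the common arrows. This is the idea of Dor and Tarsi (1992), and of Möhring et al. (2004) for AND/OR precedence constraints.

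The removal step checks that *no* remaining variable has a certain relation to the candidate. A schematic cannot express such a test, since it speaks only of the variables it matches.

With latent variables the obstacle is different. Wang and Zhou (2026) show that complete orientation with background knowledge is then NP-hard, which excludes polynomial-time rules unless P = NP.

### 4.2 Temporal constraints and proof complexity

Bodirsky and Kára (2010) proved that no Datalog program decides constraints of the form "$x<y$ or $x<z$". I borrow from them the idea of placing such constraints on an Euler-oriented 4-regular graph.

Theorem 3 goes further in three respects. Its constraints all arise from the pattern of a DAG and from an order prescribed in advance. Its rules may test for the absence of facts. Its bound is linear in $\mu$, and by Theorem 2 is optimal up to a constant for each order.

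The other techniques also have precedents. Expanders give linear width and degree bounds for ordering principles (Segerlind et al. 2004; Galesi and Lauria 2010). The pursuit argument in Lemma 4 is in the manner of Seymour and Thomas (1993). The unfolding in Lemma 5 adapts Feder and Vardi (1998), and the induction for Theorem 4 is that of Ben-Sasson and Wigderson (2001). The shortening of cycles in Theorem 5 is familiar from dimension theory (Trotter and Moore 1977).

## 5 APPENDIX — PROOFS

I use two standard facts. First, width does not increase on taking minors, and gluing two graphs along a clique gives at most the larger of their widths. Second, a total order on a subset of $\mathbf V$ which agrees with $\prec$ extends to a total order of $\mathbf V$ which agrees with $\prec$. Hence variables without edges can always be added to a schedule of the others.

A variable $X$ is *blocked* in a set $\mathbf S$ if one of the following holds.

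- (B1) $X\prec Y$ for some $Y\in\mathbf S$.
- (B2) $X\to Y$ is in $\Pi$ or $\mathbf R$ for some $Y\in\mathbf S$.
- (B3) $X$ is the middle of an open triple with both ends in $\mathbf S$.

A total order is a schedule if and only if no variable is blocked in the set of its predecessors. A *deadlock* is a nonempty set in which every member is blocked.

**Lemma 1** *(i) An input is inconsistent if and only if it has a deadlock. (ii) If it is consistent and $X\to Y$ is common, then there is a set containing $X$ and $Y$ in which every member other than $Y$ is blocked.*

**Proof** — (i) In a schedule, the last member of a set is not blocked in that set. If there is no deadlock, build a schedule from the end by repeatedly removing a variable which is not blocked among those remaining.

(ii) Remove unblocked variables other than $Y$ for as long as possible, and let $\mathbf S$ be what remains. By (i) the removals can be continued to a schedule. In it every variable outside $\mathbf S$ follows $Y$, so $X\in\mathbf S$. □

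Suppose that $\langle\Pi,\mathbf R,\emptyset\rangle$ is consistent. Call its explanations *extensions*, and let $M$ be the set of arrows common to them. A set is *closed* if it contains the $M$-parents of its members and the interior of every open walk whose ends it contains.

**Lemma 2** *Let $\mathbf W$ be closed. If every member of $\mathbf S\setminus\mathbf W$ is blocked in $\mathbf S$ by (B2) or (B3), then $\mathbf S\subseteq\mathbf W$.*

**Proof** — Suppose not. Order the chain components of $\Pi_0$ topologically, and let $\Delta$ be the last one which meets $\mathbf S\setminus\mathbf W$. Every unshielded triple in $\Delta$ is open. Let $\mathbf C$ be a connected component of $(\mathbf S\cap\Delta)\setminus\mathbf W$. Let $\mathbf J$ be the set of members of $\mathbf S\cap\Delta\cap\mathbf W$ adjacent to $\mathbf C$, and put $\mathbf U=\mathbf C\cup\mathbf J$.

The set $\mathbf J$ is a clique. Otherwise a shortest path through $\mathbf C$ between two nonadjacent members would be an open walk, contrary to closure.

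In any extension, each $X\in\mathbf C$ has a child in $\mathbf S$, by (B2) or (B3). Every such child $Y$ lies in $\Delta$. Otherwise $X\to Y$ is in $\Pi_0$, so $Y\notin\mathbf W$ by closure, contrary to the choice of $\Delta$. Thus $Y\in\mathbf U$. It follows that the sinks of the subgraph on $\mathbf U$ lie in the clique $\mathbf J$, so there is exactly one sink. This sink and its neighbors in $\mathbf U$ form a clique, since $\Delta$ has no unshielded collider.

Fix an extension $G$. Let $Z$ be its sink on $\mathbf U$, and let $\mathbf K$ be the clique formed by $Z$ and its neighbors in $\mathbf U$. Since $Z\in\mathbf J$, the set $\mathbf K\cap\mathbf C$ is nonempty. Let $X$ be its last member in $G$. By closure $X\to Z$ is not in $M$, so some extension $G'$ has $Z\to X$.

I claim that every neighbor of $X$ in $\mathbf U$ is in $\mathbf K$. If a neighbor $Y$ is not, then $\langle Z,X,Y\rangle$ is open and $X\to Y$ is in $G'$. Follow a directed path of $G'$ inside $\mathbf U$ from $Y$ to the sink, which lies in $\mathbf J\subseteq\mathbf K$. Let $Y'\to X'$ be the arrow by which the path first enters $\mathbf K$. Then $X'$ is a proper descendant of $Z$ in $G'$ and is adjacent to $Z$. So $Z\to X'\leftarrow Y'$ is an unshielded collider in $\Delta$, which is impossible. This proves the claim.

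An $M$-child of $X$ in $\mathbf S$ would lie in $\mathbf U$, and hence in $\mathbf K$. It cannot lie in $\mathbf J$, by closure, or in $\mathbf K\cap\mathbf C$, by the choice of $X$. So there is none, and $X$ must be the middle of an open triple $\langle Y,X,Y'\rangle$ in $\mathbf S$.

If $Y\notin\Delta$, then $\Pi_0$ has $Y\to X$ and hence $X\to Y'$, which gives $X$ an $M$-child in $\mathbf S$. So $Y\in\Delta$, and likewise $Y'\in\Delta$. Both are then in $\mathbf U$, hence in $\mathbf K$, hence adjacent. Contradiction. □

**Proof of Theorem 2** — *Soundness.* Fix a schedule. An interior vertex of an open walk precedes one of its two neighbors on the walk, and the walk must keep increasing in that direction. So it precedes one of the ends. By induction, every member of $pre(\mathbf T)$ precedes the last member of $\mathbf T$. That last member is therefore outside $pre(\mathbf T)$, and both parts of R5 follow.

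*Size.* For each tuple $\mathbf T$ of at most $k+1$ variables use marks $p_{\mathbf T}(X)$ and $o_{\mathbf T}(X,Y)$. Say that $Y$ is *reached* if $Y\in\mathbf T$ or $p_{\mathbf T}(Y)$ is present. The marking rules are these.

- If $X\prec Y$ and $Y\in\mathbf T$, or if $X\to Y$ and $Y$ is reached, mark $p_{\mathbf T}(X)$.
- If $X$ is adjacent to a reached $Y$, mark $o_{\mathbf T}(X,Y)$.
- If $\langle X,Y,Z\rangle$ is open and $o_{\mathbf T}(Y,Z)$, mark $o_{\mathbf T}(X,Y)$.
- If $\langle X,Y,Z\rangle$ is open, $o_{\mathbf T}(Y,X)$ and $o_{\mathbf T}(Y,Z)$, mark $p_{\mathbf T}(Y)$.

The mark $o_{\mathbf T}(X,Y)$ records an open walk which begins $X,Y$ and ends at a reached variable. So $p_{\mathbf T}$ marks exactly $pre(\mathbf T)$. Writing out the disjunctions and the possible coincidences among variables gives finitely many rules, for the marks and for R5, of size at most $k+4$. None excludes a derived fact, so the order of application is immaterial.

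*Completeness.* By Theorem 1 and the remark after it, assume that $\langle\Pi,\mathbf R,\emptyset\rangle$ is consistent and that $M$ has been derived. For a set $\mathbf S$, let ${\downarrow}\mathbf S$ be the set of $X$ with $X\prec Y$ for some $Y\in\mathbf S$. Choose a minimal $\mathbf T_0\subseteq\mathbf S$ with ${\downarrow}\mathbf T_0={\downarrow}\mathbf S$. Each member of $\mathbf T_0$ has a predecessor which precedes no other member. These precedences are unrelated, so $|\mathbf T_0|\le\mu$.

*Case 1* — The input is inconsistent. Let $\mathbf S$ be a deadlock, let $\mathbf T=\mathbf T_0$, and let $\mathbf W$ be the least closed set containing ${\downarrow}\mathbf T$. No member of $\mathbf S\setminus\mathbf W$ is blocked by (B1), so Lemma 2 gives $\mathbf T\subseteq\mathbf S\subseteq\mathbf W\subseteq pre(\mathbf T)$. As $\mathbf W$ is nonempty, so is $\mathbf T$. Thus R5 derives FAIL.

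*Case 2* — The input is consistent and $X\to Y$ is common. Take $\mathbf S$ from Lemma 1(ii), let $\mathbf T=\mathbf T_0\cup\{Y\}$, and let $\mathbf W$ be the least closed set containing ${\downarrow}\mathbf T$ and $Y$. Lemma 2 gives $\mathbf S\subseteq\mathbf W\subseteq pre(\mathbf T)\cup\{Y\}$. Thus R5 derives $X\to Y$. □

For the lower bounds, fix the construction of Section 2.2. From now until the proof of Theorem 5, $\mathbf R$ is a set of orientations of unoriented edges of $\Pi^*$. Each such edge lies within one unit.

A *lift* is a finite directed graph $L$ with a map $\pi$ to $H$ which sends arcs to arcs. The input $I(L,\mathbf R)$ is built as follows.

- Each node $u$ has its own copy of the unit of $\pi(u)$, with the unit's edges, precedences and required arrows.
- Each arc $u\to v$ gives the arrow $A_u\to Q_v$ if $\pi(v)=f(\pi(u))$, and the arrow $C_u\to Q_v$ otherwise.
- If $Q_v$ has exactly one parent, it receives an *extra* parent, which has no other edge and no precedence.

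Each $Q_v$ has no parent or at least two, and its parents are pairwise nonadjacent. So this graph, like $\Pi^*$, is the pattern of a DAG. Every open triple other than the triples $\langle A_u,B_u,C_u\rangle$ has an arrow out of its middle, and extra parents can always be scheduled first. Thus the input is consistent exactly when some order of the unit variables respects their precedences and arrows and puts each $B_u$ before $A_u$ or $C_u$. Call such an order a *solution*.

Let $\rho(\mathbf R)$ be the least width of a lift $L$, with directions ignored, for which $I(L,\mathbf R)$ is inconsistent. Put $\rho(\mathbf R)=\infty$ if there is none.

**Lemma 3** *Let $\mathbf S$ be a deadlock of $I(L,\{D\to E\})$, and call $u$ live if $B_u\in\mathbf S$. Some node is live. If $u$ is live and $\pi(u)\to y$ is an arc of $H$, then $L$ has an arc $u\to v$ with $\pi(v)=y$, with $Q_v\in\mathbf S$, and with $v$ live.*

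**Proof** — Inspect the ways in which a variable can be blocked. If $Q_v$, $D_v$ or $E_v$ is in $\mathbf S$, then so is $B_v$. If $A_u$, $C_u$ or an extra parent is in $\mathbf S$, then so is one of its children $Q_v$. If $B_u$ is in $\mathbf S$, then so are both $A_u$ and $C_u$. □

Consequently every directed path of $H$ starting at the image of a live node $u$ lifts to a path of live nodes starting at $u$.

**Lemma 4** $\rho(\{D\to E\})>hm/16$.

**Proof** — Let $Z$ be a set of at most $hm/16$ nodes of $H$. Call $x$ *free of* $Z$ if $x\notin Z$ and $x$ reaches more than $m/2$ nodes in $H-Z$. I first show that at most $m/2$ nodes fail to be free of $Z$.

Call $X$ a *trap* if it is disjoint from $Z$, has at most $m/2$ nodes, and every arc leaving it ends in $Z$. For a trap, $h|X|/2\le2|Z|$, so $|X|\le m/4$. The union of two traps is therefore a trap, and the union of all traps has at most $m/4$ nodes. A node which is not free lies in $Z$ or in a trap, and $|Z|\le m/4$. This gives the bound.

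Now suppose that $I(L,\{D\to E\})$ has a deadlock and that $L$ has a rooted tree decomposition whose bags $X_t$ have at most $hm/16$ nodes. Call a pair $(t,u)$ *good* if $u$ is live, $\pi(u)$ is free of $\pi(X_t)$, and all bags containing $u$ lie strictly below $t$. Since $H$ is strongly connected, every node of $H$ is the image of a live node. So there is a good pair with $t$ the root.

Given a good pair $(t,u)$, let $t'$ be the child of $t$ whose subtree holds the bags containing $u$. In $H-\pi(X_t)$ the node $\pi(u)$ reaches more than $m/2$ nodes, and one of them is free of $\pi(X_{t'})$. Lift a path to that node, obtaining a path from $u$ to a live node $u'$.

The lifted path avoids $X_t$, so all bags containing $u'$ lie in the subtree of $t'$. Also $u'\notin X_{t'}$. Hence $(t',u')$ is good. This descent never ends, which is impossible in a finite tree. □

**Lemma 5 (Unfolding)** *Consider a sound system of width $w$. (i) If a run on $\langle\Pi^*,\mathbf R,\prec\rangle$ derives FAIL, then $\rho(\mathbf R)\le w$. (ii) If a run on $\langle\Pi^*,\emptyset,\prec\rangle$ derives $E\to D$, then $\rho(\{D\to E\})\le w$.*

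**Proof** — In (ii) put $\mathbf R=\emptyset$. I construct a second input, based on a lift of width at most $w$, on which the run can be repeated.

*The derivation tree.* Its root is the step which first derives the fact in question. A node which applies a rule has one child for each required fact that is not initial, namely a separate copy of the step which first derived that fact. Insertions from $\mathbf R$ are leaves.

Give each node fresh copies of the variables of its step. Identify the variables in each child's conclusion with those of the corresponding required fact of its parent. Let $\pi$ send each copy to its original; it is one-to-one on the variables of each node.

Let $\Gamma$ join two copies when they occur together in a required fact or conclusion of a node. This graph consists of schematics glued along cliques, and insertions add nothing to it. So it has width at most $w$.

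*The lift.* Call an edge of $\Gamma$ *inner* if the originals of its ends lie in the same unit. The nodes of $L$ are the connected components of the non-spare copies under inner edges. Each lies over one unit, and hence over one node of $H$. Put an arc $u\to v$ when an edge of $\Gamma$ joins a copy in $u$ to a copy in $v$ and $\Pi^*$ has an arrow from the first original to the second. Then $L$ is a lift. It is a minor of $\Gamma$, so its width is at most $w$.

*The second input.* Replace each copy in component $u$ by the corresponding variable of unit $u$ in $I(L,\mathbf R)$. Form $I'$ from $I(L,\mathbf R)$ by adding the copies of spare variables, without edges. Add also all precedences required at nodes of the tree, and take the transitive closure. Extend $\pi$ to all unit variables in the obvious way, and send the extra parent of $Q_v$ to a parent of $\pi(Q_v)$.

The map $\pi$ sends initial facts of $I'$ to initial facts of the original input. In particular the new precedence relation is irreflexive, so $I'$ is an input. Every initial fact required at a node holds in $I'$. Required precedences were added, and a required edge either lies within one unit or was supplied by an arc of $L$.

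No new precedence arises between unit variables. A chain of generating precedences between two of them maps to a chain of the same length between named variables. Nothing lies strictly between two comparable named variables, so the chain has length one. If it is a precedence required at a node, it is an inner edge, and so it is already the precedence of a single unit. Therefore every solution of $I(L,\mathbf R)$ extends to a schedule of $I'$.

*Repeating the run.* Go through the original steps in order. At step $s$, carry out on $I'$ all nodes of the tree which copy $s$, skipping any whose conclusion is already present. Throughout this stage, $\pi$ sends each fact present to a fact present after step $s$ of the original run.

Each node which is not skipped is a legal step. An insertion is legal because $I'$ requires all copies of $\mathbf R$. For a rule, the variables are distinct because their images are, and the required facts are initial or were derived at earlier stages. Suppose that an excluded fact were present. Its image would be absent before step $s$ and present after it, and so would be the conclusion of $s$. Since $\pi$ is one-to-one on the node's variables, the fact would be the node's own conclusion, and the node would have been skipped.

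In (i) the new run derives FAIL, so by soundness $I(L,\mathbf R)$ has no solution. In (ii) the two variables of the root's conclusion are joined by an inner edge, so the new run derives $E_u\to D_u$ for some $u$. By soundness no solution of $I(L,\emptyset)$ puts $D_u$ before $E_u$. Hence $I(L,\{D\to E\})$ is inconsistent. □

**Proof of Theorem 3** — The graph $H$ is a lift of itself, and $I(H,\mathbf R)$ is $\langle\Pi^*,\mathbf R,\prec\rangle$ without its spare variables. A deadlock of $I(H,\emptyset)$ would also be one of $I(H,\{D\to E\})$. By Lemma 3 and strong connectivity it would contain $Q_0$, and hence $D$. But nothing blocks $D$ in $I(H,\emptyset)$. So the input is consistent.

When $D\to E$ is required, the named variables form a deadlock. So $E\to D$ is common.

By Lemmas 4 and 5(ii), a sound system of width $w$ which derives it has $w>hm/16$. Since $m\ge\mu/4$ for $\mu\ge12$, take $c=h/64$, and take $\mu_0\ge12$ large enough for $H$ to exist. □

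**Lemma 6** *If $e$ and $\bar e$ are the two orientations of an unoriented edge of $\Pi^*$, then*
$$\rho(\mathbf R)\le\max\{\rho(\mathbf R\cup\{e\})+1,\ \rho(\mathbf R\cup\{\bar e\})\}.$$

**Proof** — Assume the right side is finite. Let the edge lie in the unit of $x$, and let $L_0$ and $L_1$ be lifts attaining $\rho(\mathbf R\cup\{e\})$ and $\rho(\mathbf R\cup\{\bar e\})$.

Merge all nodes of $L_0$ over $x$ into one node $u$, adding $u$ if there are none. The result $L_0'$ is a lift, and its width is greater by at most one. A solution of $I(L_0',\mathbf R)$ with $e$ at $u$ would give a solution of $I(L_0,\mathbf R\cup\{e\})$, on replacing each variable of $u$ by its copies in succession. So every solution of $I(L_0',\mathbf R)$ has $\bar e$ at $u$.

To each node of $L_1$ over $x$ attach a separate copy of $L_0'$, identifying $u$ with that node. The resulting lift $L$ has at most the stated width. A solution of $I(L,\mathbf R)$ would restrict to a solution of $I(L_1,\mathbf R\cup\{\bar e\})$, so there is none. □

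**Proof of Theorem 4** — I show by induction that a refutation of $\mathbf R$ with $N$ leaves gives $\rho(\mathbf R)\le w+\log_2N$. For $N=1$ this is Lemma 5(i). Otherwise apply Lemma 6 at the root, taking for $e$ a branch with at most $N/2$ leaves. For $\mathbf R=\{D\to E\}$, Lemma 4 now gives $w+\log_2N>hm/16\ge c\mu$. □

**Proof of Theorem 5** — Necessity is immediate. Suppose that $G$ has pattern $\Pi$ and that every set of at most $\mu$ of its arrows lies in an explanation. Then $G$ contains $\mathbf R$. If $G$ is not an explanation, there is a closed walk
$$U_1\prec W_1\rightsquigarrow U_2\prec W_2\rightsquigarrow\cdots\rightsquigarrow U_k\prec W_k\rightsquigarrow U_1,$$
where each $\rightsquigarrow$ is a directed path of $G$, possibly empty. Take $k$ least. A precedence $U_i\prec W_j$ with $i\ne j$ would give such a walk with fewer precedences, so $k\le\mu$.

Take each directed path as short as possible. It then has no chord and is an open walk, so any DAG with pattern $\Pi$ which contains its first arrow contains all of it. The first arrows, at most $\mu$ in number, therefore lie together in no explanation. Contradiction.

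For the last claim take unrelated precedences $U_i\prec W_i$ for $1\le i\le\mu$. Let $\mathbf R$ be empty and let the pattern have only the edges $W_i-U_{i+1}$, with indices modulo $\mu$. On these $2\mu$ variables the edges and precedences form a single cycle. Thus every orientation is an explanation except the one which has $W_i\to U_{i+1}$ for all $i$. Any $\mu-1$ of its arrows lie in an explanation. □
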